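# A Simple Proof of Tight Bounds for Pure Private Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Ye bounded the number of users needed for agnostic learning under pure differential privacy when each user holds $m$ examples. Their proof combines a private binary search for the optimal error, total variation estimates for binomial distributions, and two kinds of generalization bounds. We give a short proof in which the data are used only once, for a single draw from an exponential mechanism. The analysis needs a third-moment calculation and one application of the Vapnik–Chervonenkis inequality. The resulting bound is stronger than theirs: it contains their item-level, user-level and threshold upper bounds, and it matches the known lower bound for general concept classes, as they conjectured.

## 1 Introduction

Differential privacy (DP) [10] limits the influence that any one person can have on the output of an algorithm. Kasiviswanathan et al. [14] asked how much data a learner needs under this constraint. For pure DP and realizable data, the answer is governed by the representation dimension $\mathrm{RepD}(\mathcal C)$ of the concept class. This holds at the *item level*, where a user has one example [3], and at the *user level*, where a user has $m$ examples that must be protected together [12].

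In the agnostic model the labels are arbitrary, and the learner must come within $\alpha$ of the best error in $\mathcal C$. The main theorem of Li, Wang and Ye [15, Theorem 4.6] says that

$$
\widetilde O\left(\frac{\mathrm{RepD}(\mathcal C)}{\varepsilon}+\frac{\mathrm{RepD}(\mathcal C)}{\sqrt m\,\alpha\varepsilon}+\frac{\mathrm{VC}(\mathcal C)}{m\alpha^2}\right) \tag{1}
$$

users suffice for an $\varepsilon$-DP learner. Its significance is that the last term involves only the VC dimension, which can be far smaller than the representation dimension [11].

Their learner works in stages, because its score function has to be tuned to the unknown optimal error. For thresholds they design a further algorithm with a better bound, and they conjecture that a similar gain is possible for every class. This suggests a question:

> *Can one algorithm with one short analysis account for all of these bounds?*

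### 1.1 Our Results

We show that it can. Write $R=\mathrm{RepD}(\mathcal C)$ and $d=\mathrm{VC}(\mathcal C)$.

**User-Level DP.** Every concept class can be learned with

$$
\widetilde O\left(\frac{R}{\varepsilon}+\frac{R}{m\alpha\varepsilon}+\frac{d}{\sqrt m\,\alpha\varepsilon}+\frac{d}{m\alpha^2}\right) \tag{2}
$$

users (Theorem 3.4). Since $d=O(R)$, this proves (1). It also matches the lower bounds of Ghazi et al. [12], which confirms the conjecture. We know of no earlier proof of (2).

**Item-Level DP.** The case $m=1$ is the upper bound of [15, Theorem 3.4].

**Thresholds with User-Level DP.** The case $d=1$, $R=O(\log|\mathcal X|)$ is the upper bound of [15, Theorem 5.2]. It needs no separate algorithm.

Table 1 compares the two proofs.

| Task | Li, Wang and Ye [15] | This paper |
|---|---|---|
| Tuning the score | Private binary search, Laplace noise, composition | Not needed |
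| Gaining the factor $\sqrt m$ | Cited total variation bounds for binomials | A third moment |
| Uniform convergence | Agnostic for $\mathcal C$, and realizable for $\mathcal C$ together with the output class | One additive bound, for pairs in $\mathcal C$ |
| Thresholds | Second binary search with private medians | Special case |

*Table 1: Ingredients of the earlier proof and of ours.*

### 1.2 Technical Overview

**Votes.** In [15], a concept is scored by the number of users on whom it makes more than $t$ mistakes. A useful $t$ depends on the optimal error, which must therefore be estimated privately first. We instead let each user vote between two concepts, according to which makes fewer mistakes on that user's examples. A vote has no parameter to tune. If the two errors differ by $\alpha\le1/\sqrt m$, the vote has bias at least $\sqrt m\,\alpha/2$. We prove this by comparing the sign function with a cubic.

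**Weights.** Draw a finite class $\mathcal H$ from a probabilistic representation. Each concept $c$ receives a budget that decays exponentially with its worst margin of defeat. It spreads this budget over $\mathcal H$, favoring hypotheses that agree with $c$ on the data. The weight of a hypothesis is the largest share it receives, and we sample in proportion to the weights.

**Accuracy.** In the analysis, $\mathcal C$ can be replaced by a fixed cover of size $\exp(\widetilde O(d))$. A bad concept in the cover has a tiny budget, however large $\mathcal H$ is. A good concept is far from every bad hypothesis, so the expected share it gives to one is at most a binomial moment generating function. Adding up the two contributions finishes the proof.

### 1.3 Related Work

The closest work is [15], from which we take two ideas. One is to judge a hypothesis through a nearby concept. Indeed, when $m=1$, deleting the denominator in our weights (3) gives their item-level mechanism, up to the constant in the exponent. The other is to treat each user as one sample point and to bound the growth function by counting labelings of all the examples.

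Scoring a candidate by its worst pairwise contest is the Simpson–Kramer rule of voting theory. It was used for private hypothesis selection in [7]. Ghazi et al. [12] brought pairwise scores to user-level DP by clipping each user's contribution, and our votes amount to clipping at $1$. They also obtained the realizable bound $\widetilde\Theta(R/\varepsilon+R/(m\alpha\varepsilon))$. Bounding an expectation by comparison with a polynomial is a standard device; see [5].

Running a realizable learner on relabeled data underlies the reductions of [2, 4, 13], and covers built from a sample appear in [1, 13]. A later reduction by Li, Wang and Ye [16] adds only $\widetilde O(d/\alpha^2)$ samples at the item level. It also applies to approximate DP, uses subsampling and the generalization property of DP, and does not treat user-level privacy.

Normalizing a pointwise maximum of distributions is Shtarkov's construction from universal coding [17]. Pointwise minima and maxima of private output distributions appear in [6] and [18], respectively. Dharangutte and Sanyal [9] analyze a realizable learner by comparing the expected weight of bad hypotheses with a lower bound on the total weight, as we do here.

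## 2 Preliminaries

**Notation.** As in [15], $\widetilde O$ hides only factors polylogarithmic in $1/\alpha$ and $1/\beta$. We take $\alpha,\beta\in(0,1/2)$ and $\varepsilon\in(0,1]$. The convention $\varepsilon=O(1)$ is also implicit in the proof of (1) in [15].

The domain $\mathcal X$ is countable, and $\mathcal Z=\mathcal X\times\{0,1\}$. A dataset $\mathbf z=(\mathbf z_1,\dots,\mathbf z_n)$ lists the examples $\mathbf z_i\in\mathcal Z^m$ of $n$ users. Its *neighbors* are the datasets with one user added or removed.

**Definition 2.1 (Differential Privacy [10]).** An algorithm is $\varepsilon$-differentially private if passing to a neighboring dataset changes the probability of each set of outputs by a factor of at most $e^\varepsilon$.

### 2.1 Learning

For a distribution $\mathcal D$ on $\mathcal Z$ and functions $c,h:\mathcal X\to\{0,1\}$, put

$$
\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y],\qquad \mathrm{dis}(c,h)=\Pr_{(x,y)\sim\mathcal D}[c(x)\ne h(x)].
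$$

Then $\mathrm{err}(h)\le\mathrm{err}(c)+\mathrm{dis}(c,h)$. For $u\in\mathcal Z^m$, let $\mathrm{err}_u(h)$ be the fraction of the examples in $u$ that $h$ mislabels.

**Definition 2.2 (Agnostic Learning).** An algorithm $(\alpha,\beta)$-agnostically learns $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ with $n$ users if, for every $\mathcal D$, its output $h$ on $\mathbf z\sim\mathcal D^{nm}$ satisfies $\mathrm{err}(h)\le\inf_{c\in\mathcal C}\mathrm{err}(c)+\alpha$ with probability at least $1-\beta$.

### 2.2 Probabilistic Representation Dimension

**Definition 2.3 ([3]).** A random nonempty finite class $\mathcal H$ is an $(\alpha,\beta)$-representation of $\mathcal C$ if, for each $c\in\mathcal C$ and each distribution, it contains some $h$ with $\mathrm{dis}(c,h)\le\alpha$ with probability at least $1-\beta$. Its size is the largest value taken by $\ln|\mathcal H|$. The least size of a $(1/4,1/4)$-representation is $R=\mathrm{RepD}(\mathcal C)$.

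We assume $|\mathcal C|\ge2$ and $R<\infty$, since otherwise there is nothing to prove. Then $1\le d\le12R$ (Appendix A.2). Like [15], we use the following basic property of representations, due to Beimel, Nissim and Stemmer.

**Lemma 2.4 ([3]).** For all $\alpha,\beta$, the class $\mathcal C$ has an $(\alpha,\beta)$-representation of size at most $R\cdot\mathrm{polylog}(1/\alpha,1/\beta)$.

### 2.3 Tools from Differential Privacy

Our only tool is the exponential mechanism of McSherry and Talwar [19], in the following form. Suppose that the elements of a finite set carry positive weights, each of which changes by a factor of at most $e^{\varepsilon/2}$ between neighboring datasets. Then sampling in proportion to the weights is $\varepsilon$-DP, because their sum also changes by a factor of at most $e^{\varepsilon/2}$.

## 3 User-Level Privacy

This section presents the learner and the three lemmas behind it. All proofs are in Appendix B.

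We aim for excess error $3\alpha$ and assume $m\le1/\alpha^2$. Both conventions are removed at the end of the proof. Set

$$
\gamma=\sqrt m\,\alpha,\qquad \rho=\min(1,m\alpha),\qquad \tau=\gamma/100,\qquad\lambda=\varepsilon/6,
$$

so that $\alpha\le\gamma\le\rho\le1$.

The margin by which the users vote against $c$ in favor of $c'$, and the worst such margin, are

$$
V_{\mathbf z}(c,c')=\sum_{i=1}^n\operatorname{sgn}\big(\mathrm{err}_{\mathbf z_i}(c)-\mathrm{err}_{\mathbf z_i}(c')\big),\qquad L_{\mathbf z}(c)=\max_{c'\in\mathcal C}V_{\mathbf z}(c,c').
$$

Here $\operatorname{sgn}0=0$, so $L_{\mathbf z}(c)\ge0$ for $c\in\mathcal C$. Let $\Delta_{\mathbf z}(c,h)$ be the number of users who hold at least one point on which $c$ and $h$ differ. Given a finite class $\mathcal H$, the share that $c\in\mathcal C$ gives to $h\in\mathcal H$ is

$$
w_{\mathbf z}(c,h)=e^{-\lambda L_{\mathbf z}(c)}\cdot\frac{e^{-\lambda\Delta_{\mathbf z}(c,h)}}{1+\sum_{g\in\mathcal H}e^{-\lambda\Delta_{\mathbf z}(c,g)}}. \tag{3}
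$$

The denominator is chosen to make two bounds immediate:

$$
\sum_{h\in\mathcal H}w_{\mathbf z}(c,h)\le e^{-\lambda L_{\mathbf z}(c)},\qquad w_{\mathbf z}(c,h)\le e^{-\lambda\Delta_{\mathbf z}(c,h)}. \tag{4}
$$

> **Algorithm 1**
>
> 1. Independently of the data, draw $\mathcal H$ from a $(\tau/m,\beta/4)$-representation of $\mathcal C$ of least size.
> 2. Output $h\in\mathcal H$ with probability proportional to $\max_{c\in\mathcal C}w_{\mathbf z}(c,h)$.

All maxima above exist, since $\mathcal C$ labels the data in finitely many ways.

The shares react mildly to a change of dataset, which will give privacy. They also react mildly to a change of concept, which will let us pass to a cover.

**Lemma 3.1 (Stability).** Let $c,f\in\mathcal C$ and $h\in\mathcal H$.

- (a) If $\mathbf z,\mathbf z'$ are neighbors, then $w_{\mathbf z}(c,h)\le e^{3\lambda}\,w_{\mathbf z'}(c,h)$.
- (b) For every $\mathbf z$, we have $w_{\mathbf z}(c,h)\le e^{4\lambda\Delta_{\mathbf z}(c,f)}\,w_{\mathbf z}(f,h)$.

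Next, a vote magnifies a difference in error by a factor of order $\sqrt m$, whatever the two errors are.

**Lemma 3.2 (Bias of a Vote).** Let $\mathbf z\sim\mathcal D^{nm}$ and $\mu=\mathrm{err}(c)-\mathrm{err}(c')$.

- (a) $\mathbb E\,V_{\mathbf z}(c,c')\le nm\max(\mu,0)$.
- (b) If $\mu\ge\alpha$, then $\mathbb E\,V_{\mathbf z}(c,c')\ge\gamma n/2$.

Call a dataset with $n$ users *typical* if, for all $c,c'\in\mathcal C$, both $V_{\mathbf z}(c,c')$ and $\Delta_{\mathbf z}(c,c')$ lie within $\tau n$ of their expectations under $\mathcal D^{nm}$. This notion does not involve $\mathcal H$, so its cost depends on $d$ and not on $R$. Put

$$
n_0=\left\lceil\frac{256}{\tau^2}\left(2d\ln\frac{512m}{\tau^2}+\ln\frac{64}\beta\right)\right\rceil=\widetilde O\left(\frac d{\gamma^2}\right).
$$

**Lemma 3.3 (Typical Datasets).** Fix $\mathcal D$.

- (a) If $n\ge n_0$, then $\mathbf z\sim\mathcal D^{nm}$ is typical with probability at least $1-\beta/4$.
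- (b) There is a fixed set $\mathcal N\subseteq\mathcal C$ with $\ln|\mathcal N|=\widetilde O(d)$ such that, for every typical $\mathbf z$ with $n$ users and every $c\in\mathcal C$, some $f\in\mathcal N$ has $\Delta_{\mathbf z}(c,f)\le2\tau n$.

The cover $\mathcal N$ depends on $\mathcal D$ and appears only in the analysis. Applying the first bound in (4) to its bad members and the second to its good members gives the theorem.

**Theorem 3.4.** For every concept class $\mathcal C$ and every $m\ge1$, there is an $\varepsilon$-differentially private algorithm that $(\alpha,\beta)$-agnostically learns $\mathcal C$ with

$$
\widetilde O\left(\frac{\mathrm{RepD}(\mathcal C)}{\varepsilon}+\frac{\mathrm{RepD}(\mathcal C)}{m\alpha\varepsilon}+\frac{\mathrm{VC}(\mathcal C)}{\sqrt m\,\alpha\varepsilon}+\frac{\mathrm{VC}(\mathcal C)}{m\alpha^2}\right)
$$

users. In particular, the number of users in (1) suffices.

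## 4 Item-Level Privacy and Learning Thresholds

The other two upper bounds of [15] follow by substitution. First take $m=1$ and use $d\le12R$.

**Corollary 4.1.** Under item-level $\varepsilon$-DP, $\widetilde O\big(\frac{R}{\alpha\varepsilon}+\frac d{\alpha^2}\big)$ examples suffice to $(\alpha,\beta)$-agnostically learn $\mathcal C$.

Next, thresholds on a finite ordered domain $\mathcal X$ have $d=1$. They have $R\le\ln(|\mathcal X|+1)$, because the class represents itself. Using $\mathcal H=\mathcal C$ in Step 1 also makes the learner proper.

**Corollary 4.2.** Under user-level $\varepsilon$-DP, thresholds on $\mathcal X$ can be $(\alpha,\beta)$-agnostically learned with

$$
\widetilde O\left(\frac{\log|\mathcal X|}{\varepsilon}+\frac{\log|\mathcal X|}{m\alpha\varepsilon}+\frac1{\sqrt m\,\alpha\varepsilon}+\frac1{m\alpha^2}\right)
$$

users.

The matching lower bounds predate [15] and are quoted there, as they are here. For sufficiently small $\alpha,\varepsilon$ and constant failure probability, Ghazi et al. show that $\widetilde\Omega\big(\frac R\varepsilon+\frac R{m\alpha\varepsilon}\big)$ users are needed even for realizable learning [12, Theorem 4]. They also show that agnostic learning needs $\widetilde\Omega\big(\frac d{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}\big)$ users [12, Appendix E.3.1]. Thresholds have $R=\Theta(\log|\mathcal X|)$ [11]. Hence Theorem 3.4 and both corollaries are tight up to logarithmic factors.

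## 5 Conclusion

Pairwise votes remove the need to estimate the optimal error. Giving each concept a bounded budget separates the cost of choosing a good concept from the cost of representing it. Together they yield the near-optimal user complexity of pure private agnostic learning from a single exponential mechanism. We have not optimized the logarithmic factors, and the algorithm, like the generic learner of [15], is not computationally efficient in general.

## A Additional Preliminaries

### A.1 Growth Functions and Concentration Bounds

For a family $\mathcal F$ of $\{0,1\}$-valued functions, let $\Pi_{\mathcal F}(n)$ be the largest number of labelings it induces on $n$ points. We use three textbook facts [8, Chapters 8, 12 and 13].

- **Sauer's lemma.** $\Pi_{\mathcal C}(k)\le(ek/d)^d$ for $k\ge d$.
- **The VC inequality.** On $n$ i.i.d. points, the empirical mean of every member of $\mathcal F$ is within $t$ of its expectation, except with probability at most $8\,\Pi_{\mathcal F}(n)\,e^{-nt^2/32}$.
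- **Hoeffding's inequality.** If $X\sim\mathrm{Bin}(n,p)$, each of the events $X\ge(p+t)n$ and $X\le(p-t)n$ has probability at most $e^{-2nt^2}$.

### A.2 The Two Dimensions

For completeness we verify the known relation $d=O(R)$. Some point receives both labels from $\mathcal C$. One random hypothesis cannot take each label there with probability $3/4$, so $R\ge\ln2$.

Now take the uniform distribution on a shattered set of size $k$, and a concept that labels this set uniformly at random. By Hoeffding's inequality, a fixed hypothesis is within distance $1/4$ of the concept with probability at most $e^{-k/8}$. Hence $3/4\le e^{R-k/8}$, which gives $k\le8R+8\ln(4/3)\le12R$.

## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

If the value of $L$ in (3) moves by at most $a$, and every value of $\Delta$ moves by at most $b$, then $w$ changes by a factor of at most $e^{\lambda(a+2b)}$.

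Adding or removing a user gives $a=b=1$, which proves (a). Replacing $c$ by $f$ affects the contributions of only $k=\Delta_{\mathbf z}(c,f)$ users, and each of their votes moves by at most $2$. This gives $a=2k$ and $b=k$, which proves (b). ∎

### B.2 Proof of Lemma 3.2

A vote equals $\operatorname{sgn}S$, where $S$ is a sum of $m$ independent copies of

$$
\xi=\mathbf 1[c(x)\ne y]-\mathbf 1[c'(x)\ne y]\in\{-1,0,1\},\qquad \mathbb E\,\xi=\mu.
$$

Suppose $\mu\ge0$, that is, $\Pr[\xi=1]\ge\Pr[\xi=-1]$. Negating a sequence with positive sum cannot increase its probability, so $\Pr[S=k]\ge\Pr[S=-k]$ for $k\ge1$. Consequently,

$$
\mathbb E\,\varphi(S)\ge\mathbb E\,\psi(S)\quad\text{whenever $\varphi,\psi$ are odd and $\varphi\ge\psi$ on the positive integers.} \tag{5}
$$

(a) If $\mu\ge0$, then (5) gives $0\le\mathbb E\operatorname{sgn}S\le\mathbb ES=m\mu$. If $\mu<0$, the same statement for $-S$ gives $\mathbb E\operatorname{sgn}S\le0$.

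(b) Moving probability from $\xi=1$ to $\xi=0$ can only decrease $\mathbb E\operatorname{sgn}S$, so we may assume $\mu=\alpha$. Using $\xi^3=\xi$, $\xi^2\le1$ and $m\alpha^2\le1$, we get

$$
\mathbb ES^3\le m\alpha+3m(m-1)\alpha+m^3\alpha^3\le4m^2\alpha.
$$

Thus $U=S/(2\sqrt m)$ has $\mathbb EU=\gamma/2$ and $\mathbb EU^3\le\gamma/2$. For $u\ge0$ we have $(3u-u^3)/2\le1$, since $2-3u+u^3=(u-1)^2(u+2)$. By (5),

$$
\mathbb E\operatorname{sgn}S\ge\frac{3\,\mathbb EU-\mathbb EU^3}{2}\ge\frac\gamma2.
$$

Summing over the users gives both claims. ∎

### B.3 Proof of Lemma 3.3

(a) Let $\mathcal F$ consist of the following functions of $u\in\mathcal Z^m$, for $c,c'\in\mathcal C$:

$$
\mathbf 1[\mathrm{err}_u(c)>\mathrm{err}_u(c')]\qquad\text{and}\qquad\mathbf 1[c\text{ and }c'\text{ differ on some point of }u].
$$

Their values on $n$ users are determined by how $c$ and $c'$ label $nm$ points. By Sauer's lemma, $\Pi_{\mathcal F}(n)\le2(enm/d)^{2d}$.

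Now $\Delta_{\mathbf z}(c,c')/n$ is the empirical mean of a member of $\mathcal F$, and $V_{\mathbf z}(c,c')/n$ is a difference of two such means. By the VC inequality with $t=\tau/2$, the dataset fails to be typical with probability at most

$$
16\left(\frac{enm}d\right)^{2d}e^{-n\tau^2/128}\le16\left(\frac{512m}{\tau^2}\right)^{2d}e^{-n\tau^2/256}\le\frac\beta4.
$$

The first inequality is $ey\le e^y$ for $y=n\tau^2/(512d)$, and the second uses $n\ge n_0$.

(b) By (a), a typical dataset $\mathbf z^0$ with $n_0$ users exists. Fix one, and let $\mathcal N$ contain one concept for each labeling that $\mathcal C$ induces on its points. Since $m\le1/\alpha^2$ and $\tau\ge\alpha/100$,

$$
\ln|\mathcal N|\le d\ln(en_0m/d)=\widetilde O(d).
$$

Each $c\in\mathcal C$ has some $f\in\mathcal N$ with $\Delta_{\mathbf z^0}(c,f)=0$. As $\mathbf z^0$ is typical, $c$ and $f$ differ on a random user with probability at most $\tau$. Therefore $\Delta_{\mathbf z}(c,f)\le2\tau n$ for every typical $\mathbf z$ with $n$ users. ∎

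### B.4 Proof of Theorem 3.4

**Privacy.** Fix $\mathcal H$. By Lemma 3.1(a), each weight $\max_c w_{\mathbf z}(c,h)$ changes by a factor of at most $e^{3\lambda}=e^{\varepsilon/2}$ between neighbors. Since $\mathcal H$ is drawn independently of the data, Algorithm 1 is $\varepsilon$-DP.

**Setup.** Let $n\ge n_0$, and choose $c^*\in\mathcal C$ with $\mathrm{err}(c^*)\le\inf_{c\in\mathcal C}\mathrm{err}(c)+\tau/m$. With probability at least $1-\beta/4$, the class $\mathcal H$ contains some $h^*$ with $\mathrm{dis}(c^*,h^*)\le\tau/m$. Fix such $\mathcal H$ and $h^*$, and let

$$
B=\{h\in\mathcal H:\mathrm{err}(h)>\mathrm{err}(c^*)+2\alpha\}.
$$

Every output outside $B$ has excess error at most $3\alpha$.

Let $G$ be the event that $\mathbf z$ is typical and $\Delta_{\mathbf z}(c^*,h^*)\le2\tau n$. The count $\Delta_{\mathbf z}(c^*,h^*)$ is binomial with mean at most $\tau n$. Lemma 3.3(a) and Hoeffding's inequality therefore give $\Pr[G]\ge1-\beta/2$.

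**The total weight.** On $G$, Lemma 3.2(a) gives $L_{\mathbf z}(c^*)\le2\tau n$. Also $s=\sum_{h\in\mathcal H}e^{-\lambda\Delta_{\mathbf z}(c^*,h)}$ is at least $e^{-2\lambda\tau n}$, by the term $h=h^*$. Since $s/(1+s)\ge\min(s,1)/2$,

$$
\sum_{h\in\mathcal H}\max_{c\in\mathcal C}w_{\mathbf z}(c,h)\ge\sum_{h\in\mathcal H}w_{\mathbf z}(c^*,h)=e^{-\lambda L_{\mathbf z}(c^*)}\frac s{1+s}\ge\frac12e^{-4\lambda\tau n}.
$$

On $G$, Lemmas 3.1(b) and 3.3(b) also give $\max_cw_{\mathbf z}(c,h)\le e^{8\lambda\tau n}\sum_{f\in\mathcal N}w_{\mathbf z}(f,h)$. Dividing, taking expectations and using $12\tau\le\gamma/8$, we obtain

$$
\Pr[G\text{ holds and the output is in }B]\le2e^{\lambda\gamma n/8}\sum_{f\in\mathcal N}\mathbb E\Big[\mathbf 1_G\sum_{h\in B}w_{\mathbf z}(f,h)\Big]. \tag{6}
$$

**The weight of $B$.** Neither $\mathcal N$ nor $B$ depends on $\mathbf z$. Fix $f\in\mathcal N$.

*Case 1: $\mathrm{err}(f)\ge\mathrm{err}(c^*)+\alpha$.* On $G$, Lemma 3.2(b) gives

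$$
L_{\mathbf z}(f)\ge V_{\mathbf z}(f,c^*)\ge(\gamma/2-\tau)n\ge\gamma n/4.
$$

By the first bound in (4), the expectation in (6) is at most $e^{-\lambda\gamma n/4}$.

*Case 2: $\mathrm{err}(f)<\mathrm{err}(c^*)+\alpha$.* Every $h\in B$ has $\mathrm{dis}(f,h)>\alpha$. Recall that $1-e^{-t}\ge t/2$ on $[0,1]$. So $\Delta_{\mathbf z}(f,h)\sim\mathrm{Bin}(n,p)$ with $p\ge1-e^{-m\alpha}\ge\rho/2$, and

$$
\mathbb E\,e^{-\lambda\Delta_{\mathbf z}(f,h)}=\big(1-p(1-e^{-\lambda})\big)^n\le e^{-\lambda\rho n/4}.
$$

By the second bound in (4), the expectation in (6) is at most $|\mathcal H|e^{-\lambda\rho n/4}$.

**The number of users.** As $\gamma\le\rho$, the right side of (6) is at most

$$
2|\mathcal N|\max\left(e^{-\lambda\gamma n/8},\ |\mathcal H|e^{-\lambda\rho n/8}\right).
$$

This is at most $\beta/4$ once

$$
n\ge n_0+\frac8\lambda\left(\frac{\ln(8|\mathcal N|/\beta)}\gamma+\frac{\ln|\mathcal H|}\rho\right). \tag{7}
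$$

The total failure probability is then at most $\beta/4+\beta/2+\beta/4=\beta$.

Since $\tau/m\ge\alpha^2/100$, Lemma 2.4 gives $\ln|\mathcal H|=\widetilde O(R)$. So (7) holds for some

$$
n=\widetilde O\left(\frac d{\gamma^2}+\frac d{\gamma\varepsilon}+\frac R{\rho\varepsilon}\right),
$$

which is (2) because $\gamma=\sqrt m\,\alpha$ and $1/\rho\le1+1/(m\alpha)$.

If $m>1/\alpha^2$, keep only $\lfloor1/\alpha^2\rfloor$ examples from each user. Then $\rho\ge\gamma\ge1/\sqrt2$, and $\widetilde O(R/\varepsilon)$ users suffice. Running the algorithm with $\alpha/3$ in place of $\alpha$ gives excess error $\alpha$. Finally, (2) implies (1), since $d\le12R$ and $m\ge\sqrt m$. ∎
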